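# On the Sign Herdability of Undirected Trees with a Single Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed tree is sign herdable if, whatever the magnitudes of its weights, the linear system described by its adjacency matrix can be driven into the interior of the positive orthant. We study this property for undirected trees with no self-loops and a single leader. We prove that deciding it is ∀ℝ-complete, and hence coNP-hard, even if the leader is a leaf and all degrees are at most three. The construction also gives a tree that is herdable for all rational weights, but not for all real ones. On the other hand, at every fixed depth sign herdability is characterized by finitely many obstructions and is decidable in linear time. The proof of this last result does not exhibit the obstructions.

## 1 Introduction

In many networked systems the purpose of a control action is to raise all the state variables above a threshold, rather than to assign each of them a value. A system for which this is always possible is called *herdable* [15, 16]. In social and biological networks one often knows whether an interaction is cooperative or antagonistic, but not how strong it is. It is then important to know whether herdability is guaranteed by the signs alone, a property known as *sign herdability*.

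Sign herdability was introduced in [16], where sufficient conditions are given and directed out-branchings are completely analysed. Conditions for herdability based on walks and on graph partitions are obtained in [17] and [18], and leader selection is studied in [12]. In [14] the weaker requirement that some choice of the magnitudes gives a herdable system is investigated.

The work closest to ours is that of De Pasquale and Valcher [4, 5], who consider undirected trees with a single leader. They show that such a tree is herdable whenever the edges between any two consecutive layers share their sign, and they characterize herdability at depths one and two. The conclusions of [5] propose to look for conditions that, on special topologies, rely only on the signs. Single-leader trees are a natural place to expect an exact condition of this kind. They are structurally balanced, and the signs of all the entries of their controllability matrix are independent of the magnitudes.

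In this paper we determine how far this program can go on that class.

- At every fixed depth, an exact condition exists in the form of a finite list of obstructions, and it can be checked in linear time (Theorem 5). The proof is non-constructive.
- Without a bound on the depth, the problem is as hard as deciding that an arbitrary system of polynomial equations has no real solution. This holds even if the leader is a leaf and all degrees are at most three (Theorem 7).

Thus no polynomial-time criterion covers all depths, unless P = NP. Moreover, the failure of sign herdability cannot always be witnessed by a short, efficiently checkable combinatorial object, unless NP = ∃ℝ.

The difficulty in the second result is that one leader imposes only one identity between rational functions, and a tree has no cycles along which quantities can be compared. We show that pendant paths, with suitable signs and polynomial total length, split this identity into many local ones. We then use the local identities to perform arithmetic on eigenvalues. The fact that coincidences among eigenvalues of subtrees can force algebraic relations was discovered by Barioli and Fallat [2], and nonlinear relations were found in [6]. Our relations (G4) and (G5) below are inspired by these works.

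The paper is organized as follows. Section 2 contains the preliminaries. Section 3 deals with trees of bounded depth, and Section 4 with trees of arbitrary depth. Section 5 concludes the paper. The spectral lemmas used in Section 4 are collected in the Appendix.

## 2 Preliminaries and definition of sign herdability

A *signed tree* $\mathcal T$ is an undirected tree on the nodes $1,\dots,n$, with a sign on each edge. Node 1 is the *leader* and serves as the root. We write $d(v)$ for the distance of $v$ from the leader, and call $\max_v d(v)$ the *depth*.

The set $\mathcal Q(\mathcal T)$ consists of the real symmetric matrices $A$ such that $[A]_{uv}$ is nonzero with the sign of the edge $uv$ if this edge exists, and is zero otherwise. In particular, the diagonal is zero. The input matrix is always the first canonical vector, $B=\mathbf e_1$.

**Definition 1.** A pair $(A,B)$ is *herdable* if, from any initial state and for any $h>0$, some input brings all the state variables simultaneously above $h$ in finite time. The tree $\mathcal T$ is *sign herdable* if $(A,\mathbf e_1)$ is herdable for every $A\in\mathcal Q(\mathcal T)$.

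Let $\sigma_v\in\{1,-1\}$ be the product of the signs along the path from the leader to $v$. Every choice of the $\sigma_v$ with $\sigma_1=1$ can be obtained, by giving the edge $uv$ the sign $\sigma_u\sigma_v$. If $D=\mathrm{diag}\{\sigma_1,\dots,\sigma_n\}$, then $M:=DAD$ is the matrix of the absolute values of the entries of $A$. From now on, "weights" are the entries of $M$.

The following is a form of Gordan's alternative (see also [14, Proposition 2]).

**Proposition 2.** *The pair $(A,\mathbf e_1)$ is not herdable if and only if there is $\mathbf z\neq\mathbf 0$, with $\sigma_vz_v\ge0$ for all $v$, such that the first entry of*
$$\mathbf p(\lambda):=(\lambda I-M)^{-1}\mathbf z \tag{1}$$
*is identically zero or, equivalently, $\mathbf e_1^\top M^k\mathbf z=0$ for all $k\ge0$.*

*Proof.* By [16, Corollary 1], the pair is herdable if and only if the span of the vectors $A^k\mathbf e_1$ contains a strictly positive vector. By Gordan's alternative, this fails if and only if the span is orthogonal to some nonzero $\mathbf y\ge0$. Set $\mathbf z=D\mathbf y$ and expand (1) at infinity. □

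We call such a vector $\mathbf z$ a *certificate*.

The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability over ℝ of a system of polynomial equations and inequalities with integer coefficients. It contains NP. The class ∀ℝ consists of the complementary problems.

**Proposition 3** ([1, Theorem 7]). *It is ∃ℝ-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution with $x_1,\dots,x_m\in[1/2,2]$.*

We allow repeated indices, so that $x_i=1$ can be replaced by $x_ix_i=1$.

## 3 Sign herdability of trees of bounded depth

A *branch* consists of a node other than the leader, all its descendants, and the edge to its parent. A *duplication* attaches a second copy of a branch, with the same signs, to the same parent. This operation is standard in inverse eigenvalue problems [6, Section 3]. We write $\mathcal T\preceq\mathcal T'$ if, up to isomorphism, $\mathcal T'$ arises from $\mathcal T$ by zero or more duplications.

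**Proposition 4.** *If $\mathcal T\preceq\mathcal T'$ and $\mathcal T$ is not sign herdable, then $\mathcal T'$ is not sign herdable.*

*Proof.* It suffices to consider one duplication. Take weights and a certificate for $\mathcal T$, and let $a$ be the weight of the top edge of the branch. Give both top edges the weight $a/\sqrt2$ and keep the weights inside the copies. On each copy, divide $\mathbf z$ and $\mathbf p$ by $\sqrt2$. The equation $(\lambda I-M)\mathbf p=\mathbf z$ still holds at every node, so we obtain a certificate for $\mathcal T'$. □

**Theorem 5.** *For every $k$ there is a finite set $\mathfrak F_k$ of signed trees with the following property: a signed tree $\mathcal T$ of depth at most $k$ is sign herdable if and only if no $\mathcal F\in\mathfrak F_k$ satisfies $\mathcal F\preceq\mathcal T$. For fixed $k$, this can be decided in time $O(n)$.*

*Proof.* Call a branch *principal* if it is attached to the leader. For two branches, write $b\preceq b'$ if their top edges have the same sign and the rooted trees below these edges are related by $\preceq$. Then $\mathcal T\preceq\mathcal T'$ if and only if:

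- (a) there is an injection $f$ from the principal branches of $\mathcal T$ to those of $\mathcal T'$, with $b\preceq f(b)$;
- (b) for every principal branch $b'$ of $\mathcal T'$ there is a principal branch $b\preceq b'$ of $\mathcal T$.

Indeed, both conditions hold for $\mathcal T'=\mathcal T$ and survive every duplication in $\mathcal T'$. Conversely, if they hold, one can first duplicate the principal branches of $\mathcal T$ as needed, and then work inside each copy.

We use the following facts on better-quasi-orders (bqo's) [11, 13].

- Finite quasi-orders and finite products of bqo's are bqo's.
- If $Q$ is a bqo, so is the set of finite sequences over $Q$, where a sequence is below another if it is termwise below a subsequence of it.
- If $Q$ is a bqo, so is the set of its subsets, where $X\le Y$ if every element of $Y$ is above an element of $X$.
- A quasi-order is a bqo if it has a map $\iota$ into a bqo such that $\iota(x)\le\iota(y)$ implies $x\le y$.
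- Every subset of a bqo contains finitely many elements such that each of its elements is above one of them.

Suppose that the trees of depth at most $k-1$ form a bqo, as they do for $k=1$. Then so do the principal branches of trees of depth at most $k$. Map each such tree to the pair formed by a list of its principal branches and by their set. By (a) and (b), the trees of depth at most $k$ form a bqo. Apply the last fact to those that are not sign herdable. Together with Proposition 4, this gives $\mathfrak F_k$.

Finally, fix $\mathcal F\in\mathfrak F_k$. Working upward from the leaves of $\mathcal T$, record for each node $v$ the nodes of $\mathcal F$ whose subtree is $\preceq$ the subtree of $v$. Condition (b) requires one scan of the children of $v$. By Hall's theorem, condition (a) requires a number of scans that depends only on $\mathcal F$. The total time is $O(n)$. □

**Remark 6.** By [5, Section 4], $\mathfrak F_1$ may be taken to consist of one tree: the leader with one positive and one negative edge. For general $k$, the proof does not provide a way to compute $\mathfrak F_k$.

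## 4 Sign herdability of trees of arbitrary depth

This section is devoted to the proof of the main result.

**Theorem 7.** *Deciding whether a signed tree with a single leader is sign herdable is ∀ℝ-complete. This remains true if the leader is a leaf and every node has degree at most three.*

We introduce an intermediate problem, concerning the characteristic polynomials of small trees. Proposition 9 encodes this problem in a single-leader tree. Propositions 10 and 11 show that it encodes polynomial equations.

A *cell of order* $\nu\ge2$ is a path $v_0,v_1,\dots,v_{2\nu-2}$ together with two more nodes: the *source*, adjacent to $v_{2\nu-3}$, and the *tail*, adjacent to the source.

```
v_0 --- v_1 --- ... --- v_(2ν-3) --- v_(2ν-2)
                           |
                         source --- tail
```

The node $v_j$, for $0\le j\le\min\{5,2\nu-4\}$, is called *port* $j$. Given positive weights, let $w_j$ be the square of the weight of $v_{j-1}v_j$, and set
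$$\begin{gathered}Q_0=Q_1=1,\qquad Q_2=s-w_1,\qquad Q_3=Q_2-w_2,\\ Q_4=sQ_3-w_3Q_2,\qquad Q_5=Q_4-w_4Q_3.\end{gathered}\tag{2}$$

By Lemma 15 in the Appendix, the characteristic polynomial of the cell is $\lambda\Phi(\lambda^2)$, where $\Phi(s)$ is monic and has $\nu$ distinct positive roots. We call the largest root the *ceiling* of the cell, and the set of the other roots its *content*.

**Definition 8.** A *$j$-link* from a cell $C$ of order $\nu$ to a cell $C'$ of order $\nu-\lfloor j/2\rfloor$ joins port $j$ of $C$ to port $(j\bmod2)$ of $C'$. A *network* is a finite family of cells and links that forms a tree, in which each port 0 carries at most two links and every other port at most one. A *solution* is a choice of positive weights on the cells such that every $j$-link from $C$ to $C'$ satisfies
$$\Phi_C=Q_{j,C}\,\Phi_{C'}.\tag{3}$$

**Proposition 9.** *Consider a network having a cell $C_0$ whose only link is a 0-link. One can construct in polynomial time a signed tree $\mathcal T$ that contains the cells as subtrees, has maximum degree three, and has a leaf as leader, such that for every $A\in\mathcal Q(\mathcal T)$ the following are equivalent:*

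- *the pair $(A,\mathbf e_1)$ is not herdable;*
- *the weights on the cells form a solution.*

*Proof.* **Construction.** Replace each link by a *link node* $\ell$ adjacent to its two ports. Attach the leader, as a leaf, to the link node $\ell_0$ of $C_0$. Call a node even or odd according to its distance from the leader. Since linked ports have indices of the same parity, each $v_j$ has the parity of $j$. Sources are even and tails are odd.

To every link node $\ell\ne\ell_0$ attach a pendant path of $L_\ell$ nodes whose far end is even. All degrees are then at most three.

The lengths $L_\ell$ are defined recursively. Let $N\ge5$ be the largest number of nodes of a cell. For a connected set $U$ of cells not containing $C_0$, let $T_U$ consist of these cells, the link nodes between them, and the pendant paths of these link nodes.

Start from the set of all cells other than $C_0$. Whenever $|U|\ge2$, split $U$ at a link $\ell$ into $U_1$ and $U_2$, with $U_1$ closer to the leader and $|U_1|,|U_2|\le13|U|/14$. This is possible because a cell has at most seven links, so the largest component left by removing a centroid has between $(|U|-1)/7$ and $|U|/2$ cells. After treating $U_1$ and $U_2$, set
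$$n'=|T_{U_1}|+|T_{U_2}|+1,\qquad L_\ell\in\{2N+6n'+1,\ 2N+6n'+2\},\tag{4}$$
choosing the value with the required parity.

Then $|T_U|\le7(|T_{U_1}|+|T_{U_2}|)+2N+9$. By induction, $|T_U|\le9^{\eta}N|U|$, where $\eta$ is the height of the recursion on $U$. Since $\eta=O(\log|U|)$, the tree has polynomial size.

Finally, choose the signs as follows:

- $\sigma_v=1$ at odd nodes;
- $\sigma_v=(-1)^{d(v)/2}$ at even nodes other than sources;
- $\sigma$ takes opposite values at the sources of any two linked cells.

Assume first that the pair is not herdable, and let $\mathbf z$ be a certificate.

**Step 1: $\mathbf z$ is supported on the sources.** For odd $k$, the expression $\mathbf e_1^\top M^k\mathbf z=0$ is a sum of nonnegative terms, indexed by the odd nodes. Taking $k=d(v)$ gives $z_v=0$ at every odd node $v$.

Now consider the functions $\gamma_v(t)$ of Lemma 14, as $t\to0^+$. Say that tails and even non-source nodes are *of the first kind*, and that all other nodes are *of the second kind*.

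All children of a node of the first kind are of the second kind. Every node of the second kind has a child of the first kind. Indeed, a source has its tail, and an odd node other than a tail has at least two even non-source neighbours. By (9) and induction from the leaves, $t\gamma_v(t)$ has a finite positive limit at nodes of the first kind, and $\gamma_v(t)/t$ has one at nodes of the second kind.

Along the path from the leader to an even non-source node, the kinds alternate, starting and ending with the first. Along the path to a source they alternate as well, except that the last node is of the second kind. Hence (10) gives
$$0=\lim_{t\to0^+}\mathrm it\,p_1(\mathrm it)=\sum_{v\text{ even, not a source}}\kappa_v(-1)^{d(v)/2}z_v,$$
with all $\kappa_v>0$. Every term is nonnegative, so every term vanishes.

**Step 2: $p_\ell\equiv0$ at every link node.** Call a link *silent* if this holds. The first row of $(\lambda I-M)\mathbf p=\mathbf z$, with $p_1\equiv0$ and $z_1=0$, shows that $\ell_0$ is silent.

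Let $\ell\neq\ell_0$ be joined to the ports $u,u'$ with weights $a,a'$. Since $\mathbf z$ vanishes at $\ell$ and on its pendant path, eliminating the path gives
$$\lambda p_\ell=ap_u+a'p_{u'}+h_\ell\,p_\ell .$$
Here $h_\ell(\lambda)$ is a positive multiple of the diagonal entry of the resolvent of the path at its first node. In particular, at every silent link, including $\ell_0$,
$$ap_u+a'p_{u'}=0.\tag{5}$$

Define the degree of a rational function as the larger of the degrees of its numerator and denominator in lowest terms, with $\deg0=0$. The degree of a sum, product or quotient is at most the sum of the degrees. We have $\deg h_\ell=L_\ell$, because consecutive polynomials in the three-term recurrence of a path are coprime. Also, if all the links of a cell are silent, then on that cell $\mathbf p$ equals the resolvent of the cell applied to $\mathbf z$, so its entries have degree at most $N$.

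We prove the following claim by induction on the sets $U$ of the recursion.

*Let $c$ be the node of $T_U$ closest to the leader. If all the links leaving $U$ are silent and $\deg p_c\le N$, then all the links inside $U$ are silent.*

There is nothing to prove if $|U|=1$. Otherwise, let $\ell$ be the link that splits $U$. Remove its pendant path from $T_U$, and let $H$ be the resolvent of the remaining tree, which has $n'$ nodes. Set $y=h_\ell p_\ell$. On that tree we have $\mathbf p=H(\mathbf z+y\,\mathbf e_\ell)$, so
$$y=\frac{p_c-[H\mathbf z]_c}{[H]_{c\ell}},\qquad p_\ell=[H\mathbf z]_\ell+[H]_{\ell\ell}\,y.$$
The division is legitimate because $[H]_{c\ell}\not\equiv0$, by (8).

The entries of $H$ and $H\mathbf z$ have degree at most $n'$. Therefore $\deg y\le N+2n'$ and $\deg p_\ell\le N+4n'$. If $p_\ell\not\equiv0$, then
$$L_\ell=\deg(y/p_\ell)\le2N+6n',$$
contradicting (4). Thus $\ell$ is silent.

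The induction hypothesis now applies to $U_1$. It follows that all the links of the cell of $U_1$ adjacent to $\ell$ are silent, so $\mathbf p$ has degree at most $N$ on that cell. By (5), the same bound holds at the port of $U_2$ adjacent to $\ell$. The induction hypothesis then applies to $U_2$, and the claim follows.

The only link of $C_0$ is silent. Hence, again by (5), the claim applies to the set of all the other cells.

**Step 3: the weights form a solution.** Let $z_C$ be the entry of $\mathbf z$ at the source of $C$. By Steps 1 and 2 and Lemma 15(ii), equation (5) at a $j$-link from $C$ to $C'$ reads
$$\kappa z_C\frac{Q_{j,C}}{\Phi_C}+\kappa'z_{C'}\frac1{\Phi_{C'}}=0,\tag{6}$$
where $\kappa,\kappa'>0$ depend only on the weights. Thus $z_C=0$ if and only if $z_{C'}=0$. Since $\mathbf z\ne\mathbf 0$, all the $z_C$ are nonzero. As the polynomials are monic, (6) implies (3).

**Converse.** Suppose that (3) holds at every link. Since the network is a tree, we can choose nonzero numbers $z_C$ with $\kappa z_C+\kappa'z_{C'}=0$ at every link. Their signs alternate, so we may take them to agree with $\sigma$. Set $\mathbf z$ to zero outside the sources.

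Define $\mathbf p$ on each cell as the resolvent of that cell applied to $\mathbf z$, and as zero outside the cells. Then $(\lambda I-M)\mathbf p=\mathbf z$ holds at the link nodes by (6), and at all other nodes by construction. Since $p_1\equiv0$, the vector $\mathbf z$ is a certificate. □

We now examine what networks can express. A *gadget* consists of a central cell and of $j$-links from it to new cells, for prescribed ports $j\ge2$. The content of the gadget is that of its central cell. The content of the cell linked to port $j$ is the *output at port* $j$.

**Proposition 10.** *In a solution of a network, all cells have the same ceiling. Moreover, every solution of a gadget below has the stated behaviour.*

| Gadget | Order | Ports | Content $S$ | Behaviour |
|---|---|---|---|---|
| (G1) | $\nu\ge4$ | 3 | $\nu-1$ elements | The output is $S\setminus\{x\}$, with $x\in S$ and $x\ne\min S$. |
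| (G2) | 5 | 2 | 4 elements | The output is $S\setminus\{x\}$, with $x\in S$. |
| (G3) | 4 | 3, 4 | $a<b<c$ | The output at port 3 is $\{a,c\}$. |
| (G4) | 5 | 2, 3, 4 | $a<b<c<d$ | $ad=b(a+d-c)$. |
| (G5) | 5 | 2, 4, 5 | $a<b<c<d$ | $d=a+c$, and the outputs at ports 2, 4, 5 are $\{a,c,d\}$, $\{b,d\}$, $\{a,c\}$. |

*Conversely, let $S$ be any set of positive numbers of the right size, satisfying the stated equation in cases (G4) and (G5). For every $\tau>\max S$, the gadget has a solution with content $S$ and ceiling $\tau$. In (G1) any $x\ne\min S$ can be prescribed, and in (G2) one can prescribe $x=\min S$.*

*Proof.* By Lemma 15(iii), the roots of $Q_j$ lie below the ceiling. So a link preserves the ceiling and removes the roots of $Q_j$ from the content. This proves the first assertion and the behaviour of (G2). Since the root of $Q_3$ exceeds $\min S$, it also proves that of (G1).

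Let $r=w_1+w_2$ be the root of $Q_3$. By (2), $Q_4(0)>0$, while $Q_4(w_1)<0$ and $Q_4(r)<0$. So $Q_4$ has positive roots $q_1<w_1$ and $q_2>r$. Next, $Q_5(q_1)>0$, while $Q_5(r)<0$ and $Q_5(q_2)<0$. If $r_1<r_2$ are the roots of $Q_5$, we obtain
$$q_1<w_1<r<q_2,\qquad q_1<r_1<r<q_2<r_2.\tag{7}$$
Also, $q_1+q_2=r+w_3$ and $q_1q_2=w_1w_3$.

In (G3), the order (7) forces $(a,b,c)=(q_1,r,q_2)$.

In (G4), it forces $(a,b,c,d)=(q_1,w_1,r,q_2)$, and so $ad=bw_3=b(a+d-c)$.

In (G5), it forces $(a,b,c,d)=(q_1,r_1,q_2,r_2)$, and then $w_1=b$. Thus $0=Q_5(b)=(b-w_4)Q_3(b)$, which gives $w_4=b$. The sum of the roots of $Q_5$ is $b+d=a+c+w_4$, so $d=a+c$.

For the converse we use Lemma 16 and its notation. That lemma allows the non-central cells to have any prescribed roots. For the central cell, we must choose $w_1$ and a probability measure $\rho$ with support $S\cup\{\tau\}$, such that $w_1\langle1/s\rangle<1$.

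For (G1), take $\rho$ with mean $x$, and $w_1$ small. For (G2), take any $\rho$, and $w_1=\min S$.

In the other cases we prescribe the first $w_j$ and find $\rho$ satisfying the equations (11) that determine them. We regard the divided difference at $k+1$ positive points as a signed measure. Its masses alternate in sign, and the mass at the largest point is positive. It annihilates the polynomials of degree less than $k$, and its value on $1/s$ has sign $(-1)^k$.

For (G3) let $(q_1,r,q_2)=(a,b,c)$, and for (G4) let $(q_1,r,q_2)=(a,c,d)$. Set
$$w_3=q_1+q_2-r,\qquad w_1=\frac{q_1q_2}{w_3},\qquad w_2=\frac{(r-q_1)(q_2-r)}{w_3}.$$
Then $Q_3=s-r$ and $Q_4=(s-q_1)(s-q_2)$. In case (G4) we also have $w_1=b$.

The probability measure on $\{q_1,q_2\}$ with mean $r$ satisfies $\langle Q_3\rangle=\langle Q_4\rangle=0$. Since $Q_4/s=Q_3-w_3(1-w_1/s)$, it satisfies $w_1\langle1/s\rangle=1$. For each $x\in S$ strictly between $q_1$ and $q_2$, add a small positive multiple of the divided difference at $q_1,x,q_2,\tau$. The result is a probability measure with support $S\cup\{\tau\}$. It still satisfies $\langle Q_3\rangle=\langle Q_4\rangle=0$, and now $w_1\langle1/s\rangle<1$.

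For (G5), set
$$w_1=w_4=b,\qquad w_2=\frac{(b-a)(c-b)}b,\qquad w_3=\frac{ac}b.$$
Then $Q_4=(s-a)(s-c)$ and $Q_5=(s-b)(s-d)$. By (7), there is a probability measure with support $\{b,d\}$ and mean $r=w_1+w_2$. It annihilates $Q_3$, $Q_5$ and $sQ_5$, hence also $Q_4$, and it satisfies $b\langle1/s\rangle<1$. Adding a small positive multiple of the divided difference at $a,b,c,d,\tau$ preserves these properties and gives full support. □

Gadget (G1) does not let the network specify which element is removed. We overcome this by confining each variable to its own interval, so that it can be recognized by its size.

**Proposition 11.** *Given a system as in Proposition 3, one can construct in polynomial time a network that satisfies the hypothesis of Proposition 9, and that has a solution if and only if the system has one in $[1/2,2]^m$.*

*Proof.* A 0-link or a 1-link only requires two cells to have the same roots. Two new cells of the same order $\nu\ge3$, joined by a 1-link, have room for four 0-links, and by Lemma 16 they can have any roots. By chaining such pairs, we can *identify* the contents of any number of cells of order $\nu$, using one 0-link at each. Every cell of a gadget has room for that link. We shall only identify cells of previously disjoint networks, so no cycle is created.

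A *test* for a property of sets of a given size is a network with a designated input cell, having room for a 0-link, such that:

- in every solution, the content of the input cell has the property;
- every set of positive numbers with the property is the content of the input cell in some solution, for every sufficiently large ceiling.

Identified networks share only the identified contents and the ceiling. Hence several tests can be applied to one content, and tests can be applied to the content and outputs of gadgets.

**Step 1: integer ratios.** For each integer $j\ge2$, we construct a test for a pair to have the form $\{\alpha,j\alpha\}$.

For $j=2$, identify the contents of a (G4) and a (G5), and take as input the output $\{b,d\}$ of the latter. The two equations give $ad=2ab$, so $d=2b$. Conversely, the content $\{\alpha/2,\alpha,3\alpha/2,2\alpha\}$ satisfies both.

For $j\ge3$, take a (G5) and apply the test for $j-1$ to its output $\{a,c\}$. Identify its output $\{a,c,a+c\}$ with the content of a (G3). Take as input the output of the (G3) at port 3, which is $\{a,a+c\}=\{a,ja\}$. This test has $O(j)$ cells.

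**Step 2: intervals.** Identify the contents of a (G1) of order 4 and a (G3). Their possible outputs at port 3 are exactly the pairs $\{\alpha,x\}$ and $\{\alpha,y\}$, respectively, with $\alpha<x\le y$. Using this comparison twice, together with Step 1, we can test whether a pair $\alpha<x$ satisfies $j\le x/\alpha\le j'$, for integers $2\le j\le j'$. From now on, an *interval* is a real interval $[j,j']$ of this form, possibly a single point.

A chain of gadgets (G1) relates a set to exactly those of its subsets that have a prescribed size, at least two, and contain its minimum. Either end of the chain may serve as input. Thus we can pass to a subset, or to a superset, with the same minimum.

Say that $S$ *meets* the interval $I$ if $x/\min S\in I$ for some $x\in S$. By passing to a pair, we obtain a test for this property.

**Step 3: equations.** Let $I_1,\dots,I_q$ be disjoint intervals. A set of $q+1$ elements that meets all of them has the form
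$$\{\alpha,\alpha y_1,\dots,\alpha y_q\},\qquad y_i\in I_i,$$
with uniquely determined $y_i$. Suppose that $I_i,I_j,I_k$ appear in this order from left to right. We can test

- (E1) the equation $y_k=y_i(1+y_k-y_j)$;
- (E2) the equation $y_i+y_j=y_k$, provided that the gaps between the three intervals exceed 1.

In both cases, pass to a subset of four elements containing $\alpha$, and require it to meet $I_i$, $I_j$ and $I_k$. This subset must be $\{\alpha,\alpha y_i,\alpha y_j,\alpha y_k\}$.

For (E1), identify it with the content of a (G4).

For (E2), identify it with the content of a (G2), and identify the output with the output at port 2 of a (G5). This requires the largest of the three remaining elements to be the sum of the other two. If $\alpha$ remained, two of $y_i,y_j,y_k$ would differ by 1, which is excluded. So $\alpha$ is the element removed, and the condition is $y_i+y_j=y_k$.

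**Step 4: the system.** Set $\xi_i=2x_i\in[1,4]$, so that the equations become $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=4$. Let $K_i=100(i+1)$. Take a main cell whose content has $m+1$ elements, and require this content to meet every interval $[K_i+1,K_i+4]$. It then has the form
$$\{\alpha,\alpha X_1,\dots,\alpha X_m\},\qquad X_i=K_i+\xi_i,\quad\xi_i\in[1,4].$$

For each equation separately, pass to a superset with the same minimum and with one more element for each auxiliary quantity listed below. Apply Step 3 to this superset, using the $m$ main intervals and the auxiliary ones. A constant is a quantity whose interval is a single point. The superset has exactly one element in each interval, so it carries the same values $X_i$ as the main cell.

A *copy of $\xi_i$ at offset* $\delta\in\{1,20,30,50\}$ is a quantity $y\in[\delta+1,\delta+4]$, together with the constant $K_i-\delta$ and the equation $y+(K_i-\delta)=X_i$. Thus $y=\delta+\xi_i$.

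For $\xi_i+\xi_j=\xi_k$, take copies $y_1,y_2,y_3$ of $\xi_i,\xi_j,\xi_k$ at offsets $20,30,50$, and impose $y_1+y_2=y_3$.

For $\xi_i\xi_j=4$, take a copy $y_0$ of $\xi_i$ at offset 1, and copies $y_1,y_2$ of $\xi_j$ at offsets 20 and 30. Add the quantities $y_3\in[52,58]$ and $y_4\in[10,16]$, and the constants 9 and 42. Impose
$$y_1+y_2=y_3,\qquad y_4+42=y_3,\qquad y_4=y_0(1+y_4-9).$$
The first two equations say that $y_3=50+2\xi_j$ and $y_4=8+2\xi_j$, and these values lie in the prescribed intervals. The third says that $(y_0-1)(y_4-8)=8$, namely $\xi_i\xi_j=4$.

In both cases the intervals are disjoint, even if indices are repeated, and every imposed equation is of type (E1) or (E2). Hence the network has a solution if and only if the system does.

All interval endpoints and all cell orders are $O(m)$, so the construction takes polynomial time. Finally, attach a new cell $C_0$ by a 0-link to a copy of the main cell. □

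*Proof of Theorem 7.* By Proposition 2 and the Cayley–Hamilton theorem, $\mathcal T$ is not sign herdable if and only if there are positive weights and vectors $\mathbf z_0,\dots,\mathbf z_{n-1}$ such that
$$\mathbf z_0\ne\mathbf 0,\qquad D\mathbf z_0\ge0,\qquad\mathbf z_{k+1}=M\mathbf z_k\ \ (k\le n-2),\qquad\mathbf e_1^\top\mathbf z_k=0\ \ (k\le n-1).$$
So the problem belongs to ∀ℝ. Propositions 11 and 9 transform a system as in Proposition 3, in polynomial time, into a tree of the stated type that is sign herdable if and only if the system has no solution in $[1/2,2]^m$. □

The next example shows that sign herdability cannot be established by examining rational weights, even all of them.

**Example 12.** Let $\mathcal T$ be the tree constructed from the system $x_1+x_1=x_2$, $x_1x_2=1$. The only positive solution is $(1/\sqrt2,\sqrt2)$, which lies in $[1/2,2]^2$. So $\mathcal T$ is not sign herdable.

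Suppose that $(A,\mathbf e_1)$ is not herdable for some $A\in\mathcal Q(\mathcal T)$ with rational entries. By Proposition 9 the weights form a solution, and the sum of the roots of each $\Phi_C$ is rational. The test for the first main interval contains cells with contents $\{\alpha,2\alpha\}$, $\{\alpha,3\alpha\}$ and $\{\alpha,\alpha X_1\}$, all with the same ceiling. Subtracting their sums shows that $\alpha$ and $X_1$ are rational. This contradicts $X_1=K_1+\sqrt2$. Therefore $(A,\mathbf e_1)$ is herdable for every rational $A\in\mathcal Q(\mathcal T)$.

**Remark 13.** When the leader is a leaf, the degree bound in Theorem 7 is optimal, since a path is controllable from its end for all nonzero weights. Also, Theorems 5 and 7 remain valid if $[A]_{uv}$ and $[A]_{vu}$ are only required to have the same sign. On a tree, such a matrix becomes symmetric under a positive diagonal similarity, which does not affect herdability.

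## 5 Conclusions

We have determined the complexity of sign herdability for undirected trees with no self-loops and a single leader. At each fixed depth, the property has a finite description in terms of the signs. Without a bound on the depth it is ∀ℝ-complete, even at maximum degree three. Unless P = NP, a polynomial-time sufficient condition such as the one in [5] must therefore miss some sign herdable trees. We leave open whether the sets $\mathfrak F_k$ can be computed from $k$, and how fast their size grows.

## Appendix

We collect here the spectral facts used in Section 4. The characteristic polynomial of a weighted forest $F$ is denoted by $\chi(F)$. The first lemma is classical; see [8, Chapter 4] and [10] for such identities.

**Lemma 14.** *Let $M$ be the adjacency matrix of a tree $T$ with positive weights, rooted at node 1. Let $P_{uv}$ be the path from $u$ to $v$, and $\pi_{uv}$ the product of its weights. Then*
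$$[(\lambda I-M)^{-1}]_{uv}=\pi_{uv}\,\frac{\chi(T-P_{uv})}{\chi(T)}.\tag{8}$$
*For $t>0$, define recursively*
$$\gamma_v(t)=\Big(t+\sum_{u\text{ child of }v}[M]_{vu}^2\,\gamma_u(t)\Big)^{-1}.\tag{9}$$
*Then*
$$[(\mathrm itI-M)^{-1}]_{1v}=(-\mathrm i)^{d(v)+1}\,\pi_{1v}\prod_{u\in P_{1v}}\gamma_u(t).\tag{10}$$

*Proof.* Equation (8) is Cramer's rule, since there is only one path from $u$ to $v$. Let $T_v$ be the subtree rooted at $v$, and set $g_v=\chi(T_v-v)/\chi(T_v)$. A Schur complement gives $g_v=(\lambda-\sum_u[M]_{vu}^2g_u)^{-1}$, where $u$ ranges over the children of $v$. Hence $g_v(\mathrm it)=-\mathrm i\gamma_v(t)$. The product of the $g_u$ along $P_{1v}$ telescopes to $\chi(T-P_{1v})/\chi(T)$, which proves (10). □

A *Jacobi matrix* is a symmetric tridiagonal matrix with positive entries next to the diagonal.

**Lemma 15.** *Consider a cell of order $\nu$ with positive weights.*

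*(i) Its characteristic polynomial is $\lambda\Phi(\lambda^2)$, where $\Phi$ is the characteristic polynomial of a positive definite $\nu\times\nu$ Jacobi matrix $J$. In particular, $\Phi$ has distinct positive roots.*

*(ii) The entry of its resolvent between port $j$ and the source is a positive multiple of*
$$\lambda^{1+(j\bmod2)}\,Q_j(\lambda^2)/\Phi(\lambda^2).$$

*(iii) For every port $j$, the roots of $Q_j$ are smaller than the ceiling. If $\nu\ge3$, the root of $Q_3$ exceeds the smallest root of $\Phi$.*

*Proof.* (i) Let $W$ be the block of the adjacency matrix whose rows correspond to $v_0,v_2,\dots,v_{2\nu-2}$ and the source, and whose columns correspond to $v_1,v_3,\dots,v_{2\nu-3}$ and the tail. Deleting the row of $v_{2\nu-2}$ leaves a nonsingular triangular matrix. Hence $J=W^\top W$ is positive definite, and the characteristic polynomial of the cell is $\lambda\det(\lambda^2I-J)$.

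Let $\beta'$ and $\beta$ be the squared weights of the edges from the source to $v_{2\nu-3}$ and to the tail, respectively. Then $J$ is tridiagonal, with
$$\begin{gathered}[J]_{kk}=w_{2k-1}+w_{2k},\qquad[J]_{k,k+1}^2=w_{2k}w_{2k+1}\qquad(1\le k\le\nu-2),\\ [J]_{\nu-1,\nu-1}=w_{2\nu-3}+w_{2\nu-2}+\beta',\qquad[J]_{\nu-1,\nu}^2=\beta\beta',\qquad[J]_{\nu\nu}=\beta.\end{gathered}$$

(ii) By the three-term recurrence, the path $v_0,\dots,v_{j-1}$ has characteristic polynomial $\lambda^{j\bmod2}Q_j(\lambda^2)$. Removing the path from $v_j$ to the source leaves this path and two isolated nodes. Apply (8).

(iii) The roots of $Q_j$ are squares of eigenvalues of a proper subtree of the cell. By the Perron–Frobenius theorem [9, Chapter 8], they are smaller than the ceiling. The root of $Q_3$ is $[J]_{11}$. It exceeds the least eigenvalue of $J$ because $\mathbf e_1$ is not an eigenvector. □

The last lemma adapts the classical reconstruction of a chain of masses and springs from its spectrum [7].

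**Lemma 16.** *Let $\rho$ be a probability measure whose support $\Lambda$ consists of $\nu\ge2$ positive numbers, and write $\langle f\rangle=\int f\,d\rho$. Let $w>0$ satisfy $w\langle1/s\rangle<1$. Then the cell of order $\nu$ has positive weights such that $\Lambda$ is the set of roots of $\Phi$ and $w_1=w$. If $\nu\ge4$, these weights also satisfy*
$$\langle Q_3\rangle=0,\qquad\langle Q_4\rangle=0,\qquad\langle sQ_5\rangle=0,\tag{11}$$
*and these three equations determine $w_2$, $w_3$ and $w_4$, in turn, from $w_1$ and $\rho$.*

*Proof.* There is a $\nu\times\nu$ Jacobi matrix $J$ with spectrum $\Lambda$ such that $\mathbf e_1^\top f(J)\mathbf e_1=\langle f\rangle$ for all $f$. The characteristic polynomials of its leading principal blocks are the monic orthogonal polynomials of $\rho$ [3].

Since $w[J^{-1}]_{11}<1$, the matrix $J-w\mathbf e_1\mathbf e_1^\top$ is positive definite. Its pivots
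$$\theta_1=[J]_{11}-w,\qquad\theta_{k+1}=[J]_{k+1,k+1}-[J]_{k,k+1}^2/\theta_k$$
are therefore positive. Set $w_1=w$ and
$$\begin{gathered}w_{2k}=\theta_k,\qquad w_{2k+1}=[J]_{k,k+1}^2/\theta_k\qquad(1\le k\le\nu-2),\\ \beta=[J]_{\nu\nu},\qquad\beta'=[J]_{\nu-1,\nu}^2/\beta,\qquad w_{2\nu-2}=\theta_{\nu-1}-\beta'=\theta_{\nu-1}\theta_\nu/\beta.\end{gathered}$$
All these numbers are positive, and the formulas in the proof of Lemma 15 return the matrix $J$.

If $\nu\ge4$, then $Q_3$ and $Q_5=(s-w_3-w_4)Q_3-w_2w_3$ are the characteristic polynomials of the leading blocks of $J$ of sizes 1 and 2. Orthogonality gives $\langle Q_3\rangle=\langle Q_5\rangle=\langle sQ_5\rangle=0$, and then $\langle Q_4\rangle=0$ by (2). Finally, (11) can be rewritten as
$$w_2=\langle Q_2\rangle,\qquad w_3=\frac{\langle sQ_3\rangle}{w_2},\qquad w_4=\frac{\langle sQ_4\rangle}{w_2w_3},$$
which proves the last assertion. □
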